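# Exponentially Many Pivots for the Drift Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ormeci Matoglu, Vande Vate and Wang (2015) solve the average cost Brownian drift control problem by allowing changeovers only on a finite set $\mathcal S$ and applying a combinatorial simplex method that enters the most negative reduced cost. We show that this method can make exponentially many nondegenerate pivots, even though only $\mathcal S$ offers any state-by-state freedom. First, a single fixed problem with ten drift rates has, for every $N$, a set of $O(N)$ points and a starting basis from which the method makes $2^N-1$ pivots. Second, take any problem with one positive rate, one negative rate and a positive delay cost. If $N$ is large and the buffer exceeds a constant times $N\log N$, there is a set of $12N+7$ points on which the method makes $2^N$ pivots, starting from the policy that always uses the positive rate. In both cases the policies visited are far from optimal. Both constructions use tightly clustered points. They do not cover regular grids or warm starts.

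## 1. Introduction

A manager who can pay to move among a few processing rates must decide at which workloads to do so. Ormeci Matoglu and Vande Vate (2011) model the workload as a reflected Brownian motion and obtain a linear program by confining changeovers to a finite set $\mathcal S$. Ormeci Matoglu, Vande Vate and Wang (2015), henceforth OVW, identify the strongly feasible bases of such a program with deterministic unichain policies. This yields a pivoting scheme that works directly with policies and relative value functions. In their experiments the scheme needs only a few pivots per point of $\mathcal S$, and the obstacle they report is numerical precision. They give no bound on the number of pivots.

One might expect a polynomial bound. All rates share one Brownian motion, the delay cost is linear, and changeover costs do not depend on the workload. Once the problem is given, the locations of the points determine every coefficient of the program. We show that there is no such bound, even in exact arithmetic and even for one fixed problem.

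Polynomial bounds are known for other structured Markov decision problems. The most negative reduced cost rule is strongly polynomial when the discount factor is fixed (Ye, 2011) and when transitions are deterministic (Post and Ye, 2015). The shadow vertex rule is strongly polynomial for a class of controlled random walks (Even and Zadorojniy, 2012). For drift control, later work such as Vande Vate (2021) concerns the form of an optimal policy rather than the pivots that lead to it.

Exponential lower bounds begin with Klee and Minty (1972). For Markov decision problems see Melekopoglou and Condon (1994), Fearnley (2010), Fearnley and Savani (2015), and Disser and Mosis (2023). Qiao and Yao (2026) treat deterministic games. These constructions choose the transitions and costs separately for each state, which the drift control problem does not allow.

We borrow three ideas from this literature. The recursion in Lemma 4.1 is a variant of the chain of Melekopoglou and Condon. Shrinking a reduced cost with a loop that is rarely left is a device of Fearnley and Savani. Counters whose low bits are reset by their high bits appear in Friedmann (2009) and Fearnley (2010).

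Our contributions are two. (1) We show how a pair of drift rates can imitate an arbitrary state-dependent running cost, and use this to embed a Klee–Minty cube in one fixed problem. (2) We construct a counter for problems with only two rates and a large buffer, and show that the scheme assembles this counter itself from a single-rate policy.

In §2 we recall the linear program and the pivoting scheme. In §3 we state the two theorems, which we prove in §4 and §5. In §6 we discuss what they imply for implementations.

## 2. The linear program and the pivoting scheme

The workload is a Brownian motion on $[0,\Theta]$ with variance $\sigma^2$ and a drift chosen from a finite set $\Lambda$ of nonzero rates. At workload $x$ and rate $u$, cost accrues at rate $c(u)+hx$. Reflection costs $U$ per unit at $0$ and $M$ per unit at $\Theta$. A change from $u$ to $v$ costs $K(u,v)>0$.

For a finite set $\mathcal S\subset(0,\Theta)$, the program $SLP(\Lambda,\mathcal S)$ of OVW (§4) has a state $(s,u)$ for each $s\in\mathcal S$ and $u\in\Lambda$. The variable $r(s,u)$ continues at rate $u$ to a neighboring point. The variable $y(s,u,v)$ changes the rate to $v$. A *policy* selects one variable in each state. If it selects $y(s,u,v)$, we say that it has a *gate* $u\to v$ at $s$. We use three facts from OVW.

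**Observation 1** (OVW, Theorem 6.1 and Lemma 6.4). The strongly feasible bases are the unichain policies. An entering variable replaces the variable selected in the same state, provided that the resulting policy is unichain. The pivot is nondegenerate if that state is recurrent.

**Observation 2** (OVW, §5). Up to a common additive constant, the average cost $\gamma$ and the relative value functions $f_u$ of a unichain policy are determined as follows. Each $f_u$ is continuous, and away from the gates of $u$ it is a smooth solution of
$$\tfrac{\sigma^2}{2}f_u''+uf_u'+c(u)+hx=\gamma,\qquad f_u'(0)=-U,\quad f_u'(\Theta)=M. \tag{2.1}$$
At a gate $u\to v$ we have $f_u=f_v+K(u,v)$. The values of these functions on $\mathcal S$ form the complementary dual solution.

**Observation 3** (OVW, §5). The reduced costs of $y(s,u,v)$ and $r(s,u)$ are, respectively,
$$K(u,v)+f_v(s)-f_u(s)\qquad\text{and}\qquad \Gamma\,[f_u'(s+)-f_u'(s-)]. \tag{2.2}$$
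We call the last bracket the *kink* of $f_u$ at $s$. Let $\lambda=2u/\sigma^2$, and let $\Delta_\pm$ be the distances from $s$ to its neighbors. The factor in OVW's formula can be written as
$$\frac1\Gamma=\Big(\int_0^{\Delta_-}e^{\lambda x}dx\Big)^{-1}+\Big(\int_0^{\Delta_+}e^{-\lambda x}dx\Big)^{-1}.$$
At the first and last points, their dual constraints (4.8) and (4.10) give the same formula without the term for the missing neighbor. Thus $\Gamma$ has the order of $\min(\Delta_-,\Delta_+)$ when the distances are bounded.

By *the scheme* we mean the method of OVW (§6 and §8) in exact arithmetic. At each pivot, a variable with the most negative reduced cost enters. Ties may be broken arbitrarily.

## 3. Main results

The first theorem concerns a problem that does not change with $N$. Group ten rates into five pairs $(X,X')$, and set
$$K(X,X')=2,\qquad K(X',X)=1,\qquad K(u,v)=6\ \text{ for $u,v$ in different pairs}. \tag{3.1}$$
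These costs satisfy the strict triangle inequality.

**Theorem 3.1.** *Fix any ten rates, any $\sigma,\Theta,c,h,U,M$, and the changeover costs (3.1). For every $N\ge1$ there are a set $\mathcal S$ of at most $176N$ rational points, each with $O(N^2)$ bits, and a strongly feasible basis from which the first $2^N-1$ pivots of the scheme are nondegenerate. Every policy visited during these pivots has average cost at least $2^N$.*

The starting basis in Theorem 3.1 is specially chosen. The second theorem uses a natural starting basis, only two rates, and arbitrary changeover costs. In exchange, the buffer must grow.

**Theorem 3.2.** *Fix $\Lambda=\{u,v\}$ with $v<0<u$, a delay cost $h>0$, and any $\sigma,c,K,U,M$. There is a constant $C$ with the following property. For all $N\ge C$ and $\Theta\ge CN\log N$, there is a set $\mathcal S$ of $12N+7$ rational points, each with $O(N\Theta)$ bits, on which the scheme makes at least $2^N$ nondegenerate pivots when started from the policy with a gate $v\to u$ at every point. During these pivots the average cost is $h\Theta/2+O(1)$.*

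In both theorems some single-rate policy has average cost $O(1)$. The scheme therefore needs exponentially many pivots even to come within a constant factor of the optimum.

## 4. A fixed problem with ten rates

We place all points in a window so short that drift and running costs have almost no effect inside it. Fix a rational $x_*\in(0,\Theta)$ and use the coordinate $y$ defined by $x=x_*+\omega y$. Here $\omega=2^{-CN^2}$ for a large integer constant $C$. In this section, distances and slopes refer to $y$.

### 4.1. Tracks and levels

We call a pair $(X,X')$ a *track* and name the tracks $Z,C,I,D,E$. The last two exchange names from each level to the next.

Let $\delta_j=10^{-5(N+1-j)}$. Level $j=1,\dots,N$ has eight *nodes* $y=7(j-1)+t$, with the following *switches* between tracks.

| $t$ | $0$ | $1$ | $2$ | $41/13$ | $4$ | $5$ | $6$ | $6+\delta_j$ |
|---|---|---|---|---|---|---|---|---|
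| switch | $D\to E$ | $E\to Z$ | $E,I\to C$ | $C\to Z$ | $C\to I$ | $I\to D$ | $D\to E$ (optional) | $E\to D$ |

There are two *end nodes*. The first is $t=0$ in level 1. There we ignore the table and give every other rate a gate to the rate $Z$. The second is an additional node at $t=8$ in level $N$, where every other rate has a gate to the rate $D$. The remaining nodes are *interior*. A track that does not switch at an interior node *passes* there.

Let $\ell(p)$ be the distance from node $p$ to the nearest other node, and put $J(p)=1000/\ell(p)$. Let $F$ be piecewise linear with $F(0)=F'(0+)=0$ and with a slope that drops by $J(p)$ at each interior node $p$.

For each track $X$, let $d_X$ be linear between nodes, with the following values.

- At an interior node, $d_X=4$ if $X$ has a switch there (optional or not), $d_X=0$ if $X$ is the target, and $d_X=2$ otherwise.
- At an end node, $d_X=0$ for the target and $d_X=6$ otherwise.
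- As the only exception, $d_C=-10^{-3}$ at $t=2$ in level 1.

Let $k_X(p)$ be the drop in slope of $F+d_X$ at an interior node $p$. It is within $2\%$ of $J(p)$. Put $w_X(p)=4/k_X(p)$ if $X$ has a compulsory switch at $p$, and $w_X(p)=6/k_X(p)$ otherwise. Then $w_X(p)<0.007\,\ell(p)$.

Let $\mathcal S^\circ$ consist of the nodes and the points $p\pm w_X(p)$. It has at most $88N$ points. Their coordinates are rationals with $O(N)$ bits, so distinct points are at least $2^{-O(N)}$ apart. We obtain $\mathcal S$ by adding a *twin* at distance $\omega$ to the right of each point. The twin of the last point goes on its left.

Each of the $2^N$ choices of optional switches defines a policy. Besides the gates at the end nodes, it has these gates for each interior node $p$ and track $X$:

- $X'\to X$ at the two points $p\pm w_X(p)$;
- $X\to X'$ at $p$, if $X$ passes;
- $X\to Y'$ at $p$, if $X$ switches to $Y$.

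It continues in every other state, including all states at twins. The first two kinds of gates make a passing track oscillate between its two rates near $p$. This imposes a cost that we control through $w_X(p)$.

The target of every gate is a continuing state. Hence both end nodes are reachable from every state, and these policies are unichain.

The state $D$ at $t=6$ is recurrent in every level. Indeed, it is reachable from the right end node in level $N$. From it, the corresponding state of the previous level is reachable through $D$ at $t=0$ if the option is unused. If the option is used, it is reachable through $E$ at $t=2$, then $C$, then $I$.

### 4.2. A driftless approximation

Fix one of these policies. We seek piecewise linear functions $\varphi_X$ that vanish at the end nodes and are linear except where $X$ switches. At a switch $X\to Y$ we require $\varphi_X=\varphi_Y$. The exception is $t=2$ in level 1, where we require $\varphi_E=\varphi_I=\varphi_C-10^{-3}$.

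**Lemma 4.1.** *Such functions exist, with $|\varphi_X|\le10^{-3}$. In level $j$, write $\varphi_E(2)=6a_j$, $\varphi_D(0)=8b_j$ and $\zeta_j=a_j-b_j$. Then $\zeta_1=-10^{-3}/6$, and for $j<N$,*
$$\zeta_{j+1}=\begin{cases}\zeta_j/16&\text{if option $j$ is unused},\\ -\zeta_j/36&\text{if option $j$ is used}.\end{cases} \tag{4.1}$$

*Proof.* Take $\varphi_Z=0$ and proceed from left to right. In level 1 we have $b_1=0$ and $\varphi_C(2)=0$, which gives $\zeta_1$.

In level $j$, track $D$ has value $0$ at $t=8$. If the option is unused, then $\varphi_D=b_j(8-t)$. If it is used, $\varphi_D$ and $\varphi_E$ agree at $6$ and at $6+\delta_j$, so between these points both follow the line through $(2,6a_j)$ and $(8,0)$. In either case $\varphi_D=\mu(8-t)$ on $[6,8]$, where $\mu=b_j$ or $\mu=a_j$ respectively. Interpolation gives
$$\varphi_D(5)=\frac{4b_j+5\mu}{3},\qquad \varphi_I(4)=2a_j+\frac{8b_j+10\mu}{9}.$$

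Track $C$ falls linearly from $\varphi_I(4)$ at $t=4$ to $0$ at $t=7+41/13$. The next level reads $D$ at $t=7$ and $C$ at $t=9$. Hence $8b_{j+1}=\mu$ and $6a_{j+1}=\frac3{16}\varphi_I(4)$. Therefore
$$\zeta_{j+1}=\frac{9a_j+4b_j-13\mu}{144},$$
which is (4.1). All remaining values follow by interpolation, and every value is a convex combination of $0$ and $-10^{-3}$. ∎

Put $g_X=F+d_X+\varphi_X+my$, where the common slope $m$ is chosen below. Let $g_{X'}$ be the piecewise linear function that equals $g_X+1$ at the points $p\pm w_X(p)$ and satisfies its gate equations at the end nodes. Call $K(u,v)+g_v(s)-g_u(s)$ the *approximate reduced cost* of $y(s,u,v)$.

Each level has one nonbasic *decision variable* at $t=6$. It is the gate $D\to E'$ if the option is unused, and the gate $D\to D'$ if the option is used.

**Lemma 4.2.** *The functions $g$ satisfy all gate equations, and each is linear across the points at which its rate continues. The decision variable of level $j$ has approximate reduced cost $\beta\delta_j\zeta_j$ if the option is unused and $-\beta\delta_j\zeta_j$ if it is used, for some $\beta\in[0.003,1.5]$. Every other $y$ variable on $\mathcal S^\circ$ has nonnegative approximate reduced cost.*

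*Proof.* Let $e_X=g_{X'}-g_X$, and let $k$ be the drop in slope of $g_X$ at $p$. Then
$$e_X(y)=1-\tfrac k2w_X(p)+\tfrac k2|y-p|\qquad\text{for }|y-p|\le w_X(p). \tag{4.2}$$
Elsewhere $0\le e_X\le1$.

If $X$ passes, then $k=k_X(p)$, so $e_X(p)=-2$. This is the equation for the gate $X\to X'$. If $X$ switches to $Y$, then $g_X(p)=g_Y(p)+4=g_{Y'}(p)+6$. This is the equation for the gate $X\to Y'$. The other gate equations and the linearity hold by construction.

At an interior node, subtract $F+my$ from all functions. Up to errors below $0.01$, the values $(g_X,g_{X'})$ are then:

- $(4,3)$ for a track with a compulsory switch;
- $(4,2)$ for $D$ at its optional switch;
- $(0,-2)$ for the target;
- $(2,0)$ for each other track.

So the only variables with approximate reduced cost below $0.9$ are the gates themselves and the decision variable.

Next consider a point $p\pm w_Y(p)$. Its distance from $p$ is at least $3.9/J(p)$, so (4.2) gives $-0.1\le e_X\le1$ for every $X$. Also, $d_X+\varphi_X$ is within $0.05$ of its value at $p$. Thus the constraints within a pair hold, and values in different pairs differ by less than $6$. At the end nodes, nonnegativity follows from the triangle inequality.

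If the option is unused, the decision variable has approximate reduced cost
$$\varphi_E(6)-\varphi_D(6)=\frac{6\delta_j\zeta_j}{4+\delta_j}.$$
If it is used, $\varphi_D$ has kink $-\frac43\zeta_j$ at $p$, the node $t=6$. By (4.2), the approximate reduced cost is then $2+e_D(p)=-4\zeta_j/k_D(p)$. Finally, $k_D(p)$ is within $2\%$ of $1000/\delta_j$. ∎

### 4.3. The exact reduced costs

Consider the walk on $\mathcal S^\circ$. At the first point in rate $Z$, its expected sojourn time is $\omega\Delta\,(m_0+O(N\omega))$. Here $\Delta$ is the distance to the next point and $m_0>0$ depends only on the data (OVW, Appendix A). The same holds at the last point in rate $D$, with a constant $m_1>0$.

Choose $m$ and $\hat\gamma$ so that $g_Z'=m_0\hat\gamma$ at the left end and $g_D'=-m_1\hat\gamma$ at the right end. Since $F$ is strongly concave, $\hat\gamma$ lies between a positive constant and $2^{O(N)}$. The values and slopes of $g$ are at most $2^{O(N)}$ in magnitude.

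**Lemma 4.3.** *After a common constant is added, the values and slopes of the relative value functions $f$ in the window are within $\omega2^{O(N^2)}$ of those of $g$. Also $|\omega\gamma-\hat\gamma|\le\omega2^{O(N^2)}$.*

*Proof.* By Observation 2, twins affect neither $f$ nor $\gamma$, so we work on $\mathcal S^\circ$. The evaluation equation in a state $z$ is
$$f(z)=\mathrm{cost}(z)-\gamma\,\mathrm{time}(z)+\sum_{z'}P(z,z')f(z').$$
Substitute $g$ for $f$ and $\hat\gamma/\omega$ for $\gamma$. At gates the residual is zero. At continuing states between the end nodes, the probabilities are within $O(\omega)$ of those of a driftless walk, and time and cost are $O(\omega^2)$. At the two continuing states at the end nodes, the leading terms cancel by the choice of $m$ and $\hat\gamma$. Hence all residuals are at most $\omega2^{O(N)}$.

From any state, the walk moves one point to the left within two steps with probability at least $2^{-O(N)}$. So it reaches the left end state $z_0$ in at most $2^{O(N^2)}$ expected steps, and $z_0$ has stationary probability at least $2^{-O(N^2)}$. Moreover $\mathrm{time}(z_0)\ge\omega2^{-O(N)}$, and all times are $O(\omega)$.

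Averaging the equations over the stationary distribution gives the bound on $\omega\gamma$. Summing them until the walk reaches $z_0$ gives the bound on the values. By (2.1), the second derivative of $f$ between consecutive points is at most $\omega2^{O(N)}$. This gives the bound on the slopes. ∎

**Proof of Theorem 3.1.** Consider any of the $2^N$ policies. By (4.1) and Lemma 4.2, each decision variable has an approximate reduced cost of magnitude at least $2^{-O(N)}$. These magnitudes grow by a factor of at least
$$\frac{10^5}{36}\cdot\frac{0.003}{1.5}>5$$
from one level to the next. For large $C$, Lemma 4.3 shows that the exact reduced costs have the same signs and the same order.

The other variables cannot compete.

- All kinks are at most $2^{O(N)}$, including those at the end nodes, by (2.1). Every gate has a twin, so (2.2) bounds the reduced cost of each nonbasic $r$ variable by $\omega2^{O(N)}$ in magnitude.
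- Apart from the decision variables and their copies at twins, every $y$ variable has reduced cost at least $-\omega2^{O(N^2)}$, by Lemmas 4.2 and 4.3.
- The copy of a decision variable at its twin has a strictly larger reduced cost than the original. Indeed, by (4.2) both $g_{E'}-g_D$ and $g_{D'}-g_D$ have slope at least $0.4J(p)$ just to the right of the node $p$.

Call a level *active* if its decision variable has a negative reduced cost. While some level is active, the scheme therefore pivots in the highest active level. By Observation 1, the pivot toggles that option and is nondegenerate.

By (4.1), a pivot in level $j$ leaves $\zeta_1,\dots,\zeta_j$ unchanged and reverses the signs of all later $\zeta_i$. So it deactivates level $j$, activates all higher levels, and leaves the lower levels alone. Read the active levels as the ones of a binary number whose last digit is level $N$. Each pivot subtracts one from this number.

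Start with all options unused. Then every $\zeta_j$ is negative, every level is active, and the number is $2^N-1$. Finally, Lemma 4.3 gives $\gamma\ge\hat\gamma/(2\omega)\ge2^N$ for large $C$. ∎

## 5. Two rates

With two rates, both rates lead to the same state at any gate, so no difference between tracks can carry a signal. We use the slope of the relative value function instead. We first analyze an idealized recursion for this slope.

### 5.1. A counter

Let $N\ge2$, $n=3N+1$ and $\varepsilon=1/(500N)$. Arrange $n$ *cells* from left to right as
$$L_1,\dots,L_N,\ P_N,R_N,\ \dots,\ P_1,R_1,\ R_0 .$$
*Level* $k\ge1$ consists of $L_k,P_k,R_k$. Cell $i$ has a threshold $\theta_i$ and a multiplier $A_i$. The multiplier is $(1+\varepsilon)^2$ for the cells $P_k$ and $1+\varepsilon$ for the others, so $\sum_i(A_i-1)\le0.01$.

Each cell is *on* ($\chi_i=1$) or *off* ($\chi_i=0$). A configuration determines signals $\xi_i$ and $z_i=\xi_i-\theta_i$ through
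$$\xi_{i+1}=\xi_i+\chi_i(A_i-1)z_i,\qquad \xi_1+\xi_{n+1}=0. \tag{5.1}$$
Rank the cells $1,\dots,n$ in the order $P_N,L_N,R_N,\dots,P_1,L_1,R_1,R_0$.

The *counter process* acts as follows. If some cell is off and has $z_i>0$, it turns on any such cell. Otherwise it turns off the cell of smallest rank that is on and has $z_i<0$.

**Lemma 5.1.** *There are thresholds $\theta_i\in[-1,0]$ and a number $d=e^{-O(N\log N)}$ with these properties.*

*(a) If $R_0$ is off, then $z_i\ge d$ for every $i$.*

*(b) Started with all cells on, the counter process makes at least $2^N$ steps. In each configuration it visits, $|z_i|\ge d$ for every $i$.*

*Proof.* Peel cells off the two ends of the row. The signals $\xi^-$ entering and $\xi^+$ leaving the remaining block satisfy
$$(\xi^+-c)+\rho(\xi^--c)=0,$$
where initially $(\rho,c)=(1,0)$. Peeling a cell that is off changes nothing. Peeling a cell that is on, with parameters $A,\theta$, replaces $\rho$ by $\rho/A$ and replaces $c$ by
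$$c-\frac{\rho(A-1)}{A+\rho}(\theta-c)\ \text{ at the left end},\qquad c+\frac{A-1}{A+\rho}(\theta-c)\ \text{ at the right end}. \tag{5.2}$$
Always $0.99\le\rho\le1$. So the fractions in (5.2) lie in $[0.99\varepsilon,1.01\varepsilon]$ for the cells $P_k$, and in $[0.49\varepsilon,0.51\varepsilon]$ for the others.

Suppose all thresholds in the block are within $B$ of $c$. Then
$$|\xi_i-c|\le B/50\quad\text{throughout the block, in every configuration}. \tag{5.3}$$
To see this, note that $c$ lies between $\xi^-$ and $\xi^+$. So $\max|\xi_i-c|$ is at most the total variation of the signal, which is at most $0.01(\max|\xi_i-c|+B)$.

*Thresholds.* Let $\theta(R_0)=-1$, and let $(\rho_1,c_1)$ be the result of peeling $R_0$ when it is on. Put $d_1=\varepsilon/10$, $d_{k+1}=\varepsilon^2d_k/20$ and $d=d_{N+1}$. Given $(\rho_k,c_k)$, set
$$\theta(L_k)=c_k+d_k,\qquad \theta(P_k)=c_k+\varepsilon d_k/4.$$
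Let $(\rho_{k+1},c_{k+1})$ be the result of peeling level $k$ when only $P_k$ is on.

Choose $\theta(R_k)$ so that peeling level $k$ with only $L_k$ and $R_k$ on gives the same $c_{k+1}$. It gives the same $\rho_{k+1}$ automatically. We call these two states of level $k$ *neutral*. By (5.2),
$$c_{k+1}-c_k\in[0.24,0.26]\,\varepsilon^2d_k,\qquad \theta(R_k)-c_k\in[0.96,1.05]\,d_k.$$
By downward induction, all thresholds in levels $k,\dots,N$ lie in $[c_k,c_k+1.05d_k]$.

*Signs.* By (5.3), $z(R_0)\ge0.98$ always. Suppose that $R_0$ is on and the levels below $k$ are neutral. The following signs hold, each with magnitude at least $d_{k+1}$.

1. $z<0$ at $L_k$ and $R_k$. Apply (5.3) with $c=c_k$ and $B=1.05d_k$.
2. $z(P_k)<0$ if $L_k$ and $R_k$ are both on or both off. Peeling them gives $c\in\{c_{k+1},c_k\}$, and (5.3) applies with $B=\varepsilon d_k/4$.
3. $z(P_k)>0$ if $R_k$ is on and $L_k$ is off. Now $c-c_k\in[0.47,0.54]\,\varepsilon d_k$, and (5.3) applies with $B=c-c_k$.
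4. $z>0$ in all levels above $k$ if the cells that are on in level $k$ are $\{L_k,P_k,R_k\}$, $\{R_k\}$ or $\{P_k,R_k\}$. In the first case (5.2) gives $c-c_{k+1}\ge0.24\varepsilon^2d_k$. In the other two, $c\ge\theta(P_k)$. So $B=c-c_{k+1}\ge4d_{k+1}$, and $z\ge0.98B-1.05d_{k+1}$.
5. $z<0$ in all levels above $k$ if levels $k,\dots,N$ are entirely off. The signal there equals $c_k$.

If $R_0$ is off, peeling it leaves $c=0$, and $c-c_1\ge4d_1$. The argument in item 4 then proves (a).

*Counting.* Suppose that $R_0$ is on, the levels below $k$ are neutral, and levels $k,\dots,N$ are entirely on. We claim that the process turns the latter levels off without touching any other cell. By items 1 and 2, no cell in a lower level wants to turn on, and those cells have larger ranks. By downward induction on $k$, the process acts as follows.

- It turns off $P_k$, by items 2 and 4. Level $k$ is now neutral.
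- It turns off the higher levels, by induction.
- It turns off $L_k$, by item 1.
- It turns on $P_k$ and all cells in the higher levels, by items 3 and 4.
- It turns off $R_k$, by item 1. Level $k$ is neutral again.
- It turns off the higher levels, by induction.
- It turns off $P_k$, by item 2.

Items 1–5 cover every cell in every configuration visited. If $T_k$ counts the steps, then $T_k\ge2T_{k+1}+5$ and $T_{N+1}=0$. Hence $T_1\ge2^N$. ∎

### 5.2. The grid

Multiply lengths by $2/\sigma^2$ and cost rates by $\sigma^2/2$. This preserves reduced costs, so we may assume $\sigma^2=2$. We write $\asymp$ for equality up to positive constant factors, and $O^*$ hides powers of $\Theta$.

Put $\kappa=K(u,v)+K(v,u)$ and $V=f_u-f_v+K(v,u)$. At an *up gate* $v\to u$ we have $V=0$, and at a *down gate* $u\to v$ we have $V=\kappa$. The corresponding $y$ variables have reduced costs $V$ and $\kappa-V$.

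Choose $b$ so that
$$W:=\int_b^{b+1}\frac{e^{|v|x}}{|v|}\,dx=\int_b^{b+1}\frac{e^{u(\Theta-x)}}{u}\,dx,$$
and put $G=\Theta W$. Then $\log W\asymp\Theta$. For large $C$, we have $d\ge W^{-1/2}$.

Let $\Psi_w(x)=\int_0^xe^{-wy}dy$. Choose $\ell_i\asymp1/N$ so that $\Psi_v(\ell_i)/\Psi_u(\ell_i)=A_i$. Put $\tau_i=G^{-4\,\mathrm{rank}(i)}$ and $\tau=G^{-4(n+1)}$. Define
$$a_1^-=b+1,\qquad a_i=a_i^-+\tau,\qquad a_{i+1}^-=a_i+\ell_i.$$
Cell $i$ is the interval $[a_i,a_{i+1}^-]$. It contains two further points, $t_i=a_i+\delta_i$ and $t_i^-=t_i-\tau_i$, where $\delta_i$ is chosen below. Together with $b$, these $4n+3=12N+7$ points form $\mathcal S$.

We consider the policies with a down gate at $b$ and up gates at all points $a_i^-,a_i$, in which each cell is in one of three conditions:

- *raw*: it has an up gate at $t_i^-$, at $t_i$, or at both;
- *off*: it has no gate at these two points;
- *on*: it has a down gate at $t_i$ only.

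All are unichain, and each state $(t_i,u)$ is recurrent. In (5.1), a raw cell counts as off.

Let $(\gamma^0,f^0)$ belong to the policy with all cells off. It does not depend on the $\delta_i$. Put
$$\gamma_v=c(v)+U|v|+h/|v|,\qquad \gamma_u=c(u)+Mu+h\Theta-h/u.$$
Solving (2.1) from the two boundaries gives
$$
\begin{aligned}
(f_v^0)'&=(\gamma^0-\gamma_v)\,e^{|v|x}/|v|+O(\Theta+|\gamma^0|)&&\text{on }[0,b+1),\\
(f_u^0)'&=(\gamma_u-\gamma^0)\,e^{u(\Theta-x)}/u+O(\Theta+|\gamma^0|)&&\text{on }(b,\Theta].
\end{aligned} \tag{5.4}
$$
The gates at $b$ and $b+1$ require $\int_b^{b+1}(f_v^0-f_u^0)'=\kappa$. Hence
$$\gamma^0=\tfrac12(\gamma_u+\gamma_v)+O^*(1/W)=h\Theta/2+O(1),$$
and $(f_u^0)'\asymp G$ on $(b,a_{n+1}]$.

Now take a cell $[a,a+\ell]$ that is on or off, with $t=a+\delta$ and $\delta\le W^{-1/2}$. Write the kink of $f_u$ at $t$ as $e^{-u\delta}k$, so that $k=0$ if the cell is off. Between kinks,
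$$f_w'=\frac{\gamma-c(w)-hx}{w}+\frac h{w^2}+\text{const}\cdot e^{-wx}.$$
We have $V(a)=V(a+\ell)=0$, and the second equation determines the constant for $f_v$. Eliminating it gives
$$V(t)=p\,[f_u'(a)+R(\gamma)]-qk, \tag{5.5}$$
where
$$p=\Psi_u(\delta)-\frac{\Psi_v(\delta)\Psi_u(\ell)}{\Psi_v(\ell)},\qquad q=\frac{(\Psi_u(\ell)-\Psi_u(\delta))\,\Psi_v(\delta)}{\Psi_v(\ell)}.$$
In cell $i$, expansion at $\delta=0$ gives $p\asymp\delta/N$ and $p/q=A_i-1+O^*(\delta)$. The term $pR$ collects the polynomial parts of $f_u'$ and $f_v'$. It is affine in $\gamma$ with coefficients $O^*(\delta)$, so the coefficients of $R$ are $O^*(1)$.

Put $\nu_i=e^{u(a_i-b-1)}\asymp1$, and let $V^0$ be the function $V$ for the all-off policy. Choose $\delta_i$ so that
$$V^0(t_i)=\kappa-p\,\theta_i/\nu_i. \tag{5.6}$$
By (5.5), $V^0(t_i)\asymp pG$. So the intermediate value theorem provides such a $\delta_i$, with $p\asymp1/G$ and $\delta_i\asymp N/G$.

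**Lemma 5.2.** *For every policy of the above form, $\gamma=\gamma^0+O(1/W)$ and $f_u',f_v'\asymp G$ on $(b,a_{n+1})$. Moreover, there are numbers $\tilde z_i=z_i+O^*(1/W)$ with these properties. If cell $i$ is off, $y(t_i,u,v)$ has reduced cost $-p\tilde z_i/\nu_i$. If it is on, the kink of $f_u$ at $t_i$ is $\tilde z_i$ times a positive factor of order $1/N$.*

*Proof.* Put $\eta=\gamma-\gamma^0$ and
$$\tilde\xi_i=\nu_i(f_u-f_u^0)'(a_i),\qquad \tilde z_i=\tilde\xi_i-\theta_i+\nu_i\,(R(\gamma)-R(\gamma^0)).$$
For a cell that is on or off, (5.5) and (5.6) give $V(t_i)-\kappa=p\tilde z_i/\nu_i-qk$. If the cell is off, this is the stated reduced cost. If it is on, it gives $\nu_ik=(p/q)\tilde z_i$.

In a raw cell $f_u$ has no kink. Between kinks, $(f_u-f_u^0)'$ solves $\psi'+u\psi=\eta$. Hence
$$\tilde\xi_{i+1}=\tilde\xi_i+\chi_i(p/q)\tilde z_i+O(|\eta|).$$

Let $H=e^{u(\Theta-b-1)}/u\asymp W$. The boundary condition at $\Theta$ gives $\tilde\xi_{n+1}=-\eta H+O(|\eta|)$. On the left, $(f_v-f_v^0)'=\eta(e^{|v|x}-1)/|v|$. This function and $(f_u-f_u^0)'$ have the same integral over $[b,b+1]$. By the choice of $b$, it follows that $\tilde\xi_1=\eta H+O(|\eta|)$.

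Thus $\eta=O(|\tilde\xi_1|/W)$, and $\tilde\xi$ satisfies (5.1) up to errors $O^*((1+\max|\tilde\xi_i|)/W)$. The products of the multipliers lie in $[1,1.02]$. So errors in (5.1) change its solution by at most a constant times their total size. Therefore $\tilde\xi=O(1)$ and $\tilde\xi_i=\xi_i+O^*(1/W)$. This proves the claims about $\gamma$, $f_u'$ and $\tilde z_i$.

Between consecutive up gates, $f_v'$ and $f_u'$ have the same integral and $f_v$ is smooth. So (2.1) gives $f_v'\asymp G$ there. On $(b,b+1)$ this follows as in (5.4). ∎

These estimates tolerate errors of $G^{-3}$ in $b$, $\ell_i$ and $\delta_i$, and constant-factor changes in $\tau_i$ and $\tau$. We may therefore take the points to be rationals with $O(N\Theta)$ bits in the original units.

### 5.3. The order of the pivots

**Lemma 5.3.** *Consider a policy of the above form with $|z_i|\ge d$ for all $i$.*

*(a) If some off cell has $z_i>0$, the scheme turns on such a cell.*

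*(b) Otherwise, among the cells that are raw, or are on with $z_i<0$, take the one of smallest rank, if there is one. The scheme removes a gate from this cell.*

*Proof.* By Lemma 5.2 and (2.1),
$$V''=-uf_u'+vf_v'+O(\Theta)\asymp-G$$
between gates in $(b,a_{n+1})$. We examine all nonbasic variables.

*The points $b$, $a_i^-$ and $a_i$.* The nonbasic $y$ variables have reduced cost $\kappa$. The variable $r(b,u)$ has positive reduced cost, because $f_u'(b+)\asymp G$ while $f_u'(b-)=O(\Theta)$. The nonbasic $r$ variables at $a_i^-$ and $a_i$ have reduced costs $O(G\tau)$, which is below $G^{-4n-2}$ in magnitude.

*A cell that is on or off.* Here $V$ vanishes at both ends, has $V''\asymp-G$, and has at most one kink, of size $O(1)$. Since $\delta_i\ll\ell_i$, it increases strictly on $[a_i,t_i]$. So the variables for up gates at $t_i^-$ and $t_i$ have positive reduced costs. The variable $y(t_i^-,u,v)$ has a larger reduced cost than $y(t_i,u,v)$.

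If the cell is off, $y(t_i,u,v)$ has a reduced cost with the sign of $-z_i$ and magnitude greater than $G^{-2}$. If it is on, $r(t_i,u)$ has a reduced cost with the sign of $z_i$ and magnitude between $\tau_i/G$ and $\tau_iG^2$.

*A raw cell.* The function $V$ is concave between consecutive up gates and vanishes at them. So $0\le V\le O(G\tau_i)<\kappa$ at $t_i^-$ and $t_i$, and no $y$ variable there has a negative reduced cost.

The nonbasic $r$ variables have reduced costs $O(G\tau_i)$. At the rightmost up gate among the two points, $V$ has left derivative at most $0$ and right derivative of order $G/N$. The kink of $f_v$ is the negative of the kink of $V$. So this $r$ variable has a negative reduced cost of magnitude at least $\tau_i/G$.

In summary, turning a cell on has a reduced cost of magnitude greater than $G^{-2}$. The best removal from an eligible cell of rank $j$ has magnitude strictly between $G^{-4j-1}$ and $G^{-4j+2}$. These ranges are disjoint and decrease with $j$, and they all lie above $G^{-4n-2}$. The lemma follows. ∎

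**Proof of Theorem 3.2.** Start with an up gate at every point. Then $\gamma=\gamma_u+o(1)$ and $V=0$ on $\mathcal S$. All slopes are $O(\Theta)$, except that $f_v'\asymp G$ just to the left of $b$, as in (5.4). So $r(b,v)$ has a reduced cost of order $-G$, and it enters.

Now $f_v'\asymp G$ on $[b,b+1)$, so $V(b)\asymp G$. The variable $y(b,u,v)$ has a reduced cost of order $-G$, and every other negative reduced cost is $o(1)$ in magnitude. So $y(b,u,v)$ enters. The policy now has the form of §5.2, with all cells raw.

As long as $R_0$ is not on, Lemma 5.1(a) gives $z_i\ge d$ for every $i$. By Lemma 5.3, each pivot then removes an up gate from a raw cell or turns a cell on. Since $R_0$ has the largest rank, it is touched only after all other cells are on. After three more pivots, all cells are on.

From here, Lemmas 5.1(b) and 5.3 show that the scheme follows the counter process for at least $2^N$ pivots. Each takes place in a recurrent state $(t_i,u)$ and so is nondegenerate. By Lemma 5.2, the average cost is $h\Theta/2+O(1)$ throughout. ∎

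## 6. Implementation issues

OVW meet the poor scaling of their program by raising the working precision. Theorems 3.1 and 3.2 show that no level of precision makes the scheme polynomial. The long runs are nondegenerate, so strongly feasible bases offer no protection against them.

Rescaling the columns would change which pivots the rule selects, but the long improving paths would remain. For example, Bland's rule follows the path of Theorem 3.1 if the decision variables are listed first, from level $N$ downward.

Our constructions need points that are exponentially close together. Theorem 3.1 also needs a chosen starting basis, and Theorem 3.2 needs a growing buffer and starts from the worse of the two single-rate policies. We have not shown that regular grids, or the warm-started grids produced by the column generation procedure of OVW, can behave this way. A polynomial bound in those settings would have to use the spacing of the points or the starting basis, because the structure of the program alone cannot supply one.
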